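# The cost of a wrong win probability function in Elo-type ratings

Claude

*Autonomous unpublished manuscript*

Suppose the win probability function assumed by an Elo-type system is everywhere within $\varepsilon$ of the true one, and opponents are chosen uniformly at random. For bounded update functions satisfying a tail condition, ordinary logistic Elo among them, we show that the equilibrium forecast error has exact order $\sqrt\varepsilon$ in the worst case over league sizes and strengths. We also find the order for unbounded update functions under the same tail condition, two sharp constants, and a linear bound for logistic Elo when the log-odds are nearly right.

## 1 Introduction

Aldous [1, Theorem 2] (see also [2]) proved that, under random matching and a Lipschitz condition, Elo-type ratings have a unique limit distribution. The theorem does not require the update rule to be tuned to the true win probability function $W$, and it does not say how accurate the limit is. In practice the rule is tuned to a guess $W_0$. Section 3.3.1 of [1] asks for a bound on the resulting error in terms of a distance between $W$ and $W_0$.

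Suppose $|W-W_0|\le\varepsilon$ everywhere. If the ratings equalled the strengths, every forecast would be within $\varepsilon$ of the truth, so one might hope to add an $O(\varepsilon)$ guarantee to the convergence theorem. This article determines what can actually be guaranteed, uniformly over the number of players and their strengths.

- For every update function satisfying a tail condition we find the order of the worst-case error at the fixed point of the mean dynamics. It is never better than $\sqrt\varepsilon$, even for mean *square* error, where the true strengths would give at most $\varepsilon^2$. Under Aldous's Lipschitz condition the lower bound also holds for his limit distribution, at every step size in $(0,1]$ (Theorem 1).
- For the standard update, with any $W_0$, the mean absolute error at the fixed point is at most $\frac\pi4\sqrt\varepsilon+\varepsilon$, and $\pi/4$ is the best constant valid for all $W_0$. For logistic Elo the worst-case excess log loss is asymptotic to $\frac{\pi^2}{4\sqrt3}\sqrt\varepsilon$ (Theorem 2).
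- For logistic Elo, a sufficiently small uniform error in the *log-odds* causes only a proportional error in each fixed-point forecast. We give the exact order of the error in each rating difference (Theorem 3).

### 1.1 The model and the ratings

There are $n$ players with strengths $x_1,\dots,x_n$ summing to zero. For any vector $\mathbf z$ write $z_{ij}=z_i-z_j$. Player $i$ beats player $j$ with probability $p_{ij}=W(x_{ij})$, where

$$W:\mathbb R\to(0,1)\text{ is continuous and strictly increasing},\quad W(u)+W(-u)=1,\quad W(\infty)=1. \tag{1}$$

An *update function* is a continuous, strictly decreasing $\Upsilon:\mathbb R\to(0,\infty)$ with $\Upsilon(\infty)=0$. At each step a uniform random pair plays. If the winner's rating minus the loser's is $u$, the winner takes $c\Upsilon(u)$ points from the loser. Here $c>0$ is the *step size*, and ratings sum to zero.

Put $\kappa=\sup|\Upsilon'|$, with $\kappa=\infty$ if $\Upsilon$ is not differentiable. Theorem 2 of [1] says that if $c\kappa<1$ this chain has a unique stationary distribution and converges to it weakly. We write $\mathbf Y^{(c)}$ for ratings with that distribution.

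The forecast attached to a rating difference $u$ is

$$W_0(u)=\Upsilon(-u)/\phi(u),\qquad \phi(u)=\Upsilon(u)+\Upsilon(-u).$$

This is the win probability that makes the expected transfer zero, and it satisfies (1). The *standard update* for a given $W_0$ is $\Upsilon(u)=W_0(-u)$, for which $\phi\equiv1$. *Logistic Elo* is the standard update for $L(u)=1/(1+e^{-u})$.

The *fixed point* is the centered vector $\mathbf y$ at which every expected rating change vanishes:

$$\sum_j r_{ij}=0\ \text{ for all }i,\qquad r_{ij}:=p_{ij}\Upsilon(y_{ij})-p_{ji}\Upsilon(y_{ji})=\phi(y_{ij})\big(p_{ij}-W_0(y_{ij})\big). \tag{2}$$

It exists for any matrix with $p_{ij}=1-p_{ji}\in(0,1)$. Indeed, if $G'=-\Upsilon$, then (2) says that $\mathbf y$ is a critical point of

$$\Psi(\mathbf z)=\sum_{i,j}p_{ij}G(z_{ij}). \tag{3}$$

Each function $p_{ij}G(u)+p_{ji}G(-u)$ is strictly convex and tends to infinity with $|u|$. So $\Psi$ has a unique centered minimizer, which depends continuously on $(p_{ij})$.

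### 1.2 Measuring the error

Write $\langle a_{ij}\rangle=n^{-2}\sum_{i,j}a_{ij}$, with $p_{ii}=1/2$. For ratings $\mathbf z$ define

$$\mathrm{MAE}(\mathbf z)=\langle|W_0(z_{ij})-p_{ij}|\rangle,\qquad \mathrm{MSE}(\mathbf z)=\langle(W_0(z_{ij})-p_{ij})^2\rangle .$$

Note that $\mathrm{MSE}\le\mathrm{MAE}$. The excess log loss is

$$\mathrm{KL}(\mathbf z)=\Big\langle p_{ij}\log\frac{p_{ij}}{W_0(z_{ij})}+p_{ji}\log\frac{p_{ji}}{W_0(z_{ji})}\Big\rangle .$$

Because $r$ is antisymmetric, (2) implies that for every set $S$ of players and every vector $\mathbf z$,

$$\sum_{i\in S,\,j\notin S}r_{ij}=0,\qquad \langle r_{ij}z_{ij}\rangle=0. \tag{4}$$

## 2 Misspecification and forecast error

### 2.1 Heuristics

Take the standard update, with $W_0$ the distribution function of a variable of variance $\sigma^2$. Imagine players so widely separated that the stronger always wins, apart from a fluke of probability $\varepsilon$.

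Split the league at quantile $s$. In a round robin the lower group wins about $\varepsilon s(1-s)n^2$ matches against the upper group. By (4) the ratings must forecast the same number. But they can forecast upsets only between players with close ratings. If ratings have density $f$ near the split, the forecast number is about

$$n^2f^2\int_0^\infty uW_0(-u)\,du=n^2f^2\sigma^2/4.$$

So $f\approx(2/\sigma)\sqrt{\varepsilon s(1-s)}$, which describes a sine-shaped density on an interval of length $\pi\sigma/(2\sqrt\varepsilon)$. A proportion of order $\sqrt\varepsilon$ of all matches is then forecast to be close, although none is.

### 2.2 General update functions

Our tail condition is

$$\int_0^\infty u\,\Upsilon(u)\,du<\infty. \tag{5}$$

For the standard update it says that $W_0$ has finite variance. Let $\delta=\delta(\varepsilon)$ be the unique positive solution of

$$\delta^2=\varepsilon\,\Upsilon(-1/\delta). \tag{6}$$

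Then $\delta\to0$ as $\varepsilon\to0$, and always $\delta\ge\sqrt{\varepsilon\Upsilon(0)}$.

**Theorem 1.** *Let $\Upsilon$ satisfy (5). There are constants $a,A,\varepsilon_0>0$, depending only on $\Upsilon$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) There is a $W$ satisfying (1) with $\|W-W_0\|_\infty\le\varepsilon$, and for every $n\ge A/\delta$ there are strengths in an interval of length $A/\delta$, such that $\mathrm{MSE}(\mathbf y)\ge a\delta$. If $\kappa<1$, the same example has*

$$\mathbb E\,\mathrm{MSE}(\mathbf Y^{(c)})\ge a\delta\quad\text{for every }0<c\le1.$$

*(b) For every $W$ with $\|W-W_0\|_\infty\le\varepsilon$, every $n$ and all strengths, $\mathrm{MAE}(\mathbf y)\le A\delta$.*

Thus the worst-case order is $\sqrt\varepsilon$ exactly when $\Upsilon$ is bounded. The three update functions below all have $W_0=L$, so all have the fixed point $\mathbf y=\mathbf x$ when the logistic model is right. They behave very differently when it is slightly wrong.

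| $\Upsilon(u)$ | Worst-case order | Comment |
|---|---|---|
| $L(-u)$ | $\varepsilon^{1/2}$ | logistic Elo |
| $u/(2(e^u-1))$ | $\varepsilon^{1/3}$ | the worst order possible under (5) with $\kappa<1$ |
| $e^{-u/2}$ | $1/\log(1/\varepsilon)$ | the constant-variance update of [1, section 2.2], with $\kappa=\infty$ |

### 2.3 Sharp constants for the standard update

Let $\mathrm{MAE}^*(\varepsilon)$ and $\mathrm{KL}^*(\varepsilon)$ be the suprema of $\mathrm{MAE}(\mathbf y)$ and $\mathrm{KL}(\mathbf y)$ over all $n$, all strengths, and all $W$ satisfying (1) with $\|W-W_0\|_\infty\le\varepsilon$.

**Theorem 2.** *Use the standard update for any $W_0$ satisfying (1), and let $0<\varepsilon<1/2$.*

*(a) We have $\mathrm{MAE}^*(\varepsilon)\le\frac\pi4\sqrt\varepsilon+\varepsilon$. If $c\kappa<1$ and $\|W-W_0\|_\infty\le\varepsilon$, then for all $n$ and all strengths*

$$\mathbb E\,\mathrm{MAE}(\mathbf Y^{(c)})\le\tfrac\pi4\sqrt\varepsilon+\varepsilon+\sqrt{c\kappa}.$$

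*(b) If $W_0$ is the distribution function of a variable $Z$ with variance $\sigma^2<\infty$, then*

$$\liminf_{\varepsilon\to0}\ \mathrm{MAE}^*(\varepsilon)/\sqrt\varepsilon\ \ge\ \frac\pi4\cdot\frac{\mathbb E|Z|}{\sigma}.$$

*(c) For logistic Elo, $\mathrm{KL}^*(\varepsilon)\sim\frac{\pi^2}{4\sqrt3}\sqrt\varepsilon$ as $\varepsilon\to0$.*

Taking $Z$ to be a random sign plus a small Normal shows that $\pi/4$ cannot be lowered in (a). For logistic Elo, $\mathbf y$ minimizes $\mathrm{KL}$. So the lower bound in (c) applies to logistic forecasts from any ratings, however they are computed.

### 2.4 Small errors in the log-odds

The examples behind these lower bounds change the tails of $W_0$ by a small amount but a large factor. For logistic Elo, excluding such changes restores a linear bound, and the bound then holds for each pair of players.

**Theorem 3.** *There are absolute constants $C,\eta_0>0$ with the following property. Use logistic Elo, and suppose $L(u-\eta)\le W(u)\le L(u+\eta)$ for all $u$, where $0<\eta\le\eta_0$. Then for every $n$, all strengths and all $i,j$,*

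$$|y_{ij}-x_{ij}|\le C\eta\,(1+|x_{ij}|),\qquad |L(y_{ij})-p_{ij}|\le C\eta .$$

*Conversely, for each such $\eta$ there is such a $W$, and for each $n$ there are equally spaced strengths, for which $|y_{ij}-x_{ij}|\ge C^{-1}\eta(1+|x_{ij}|)$ for all $i\ne j$.*

**Discussion.** (a) When $W=W_0$, errors of order $\sqrt c$ were obtained by Olesker-Taylor and Zanetti [12] for capped ratings and by Cortez and Tossounian [6] without a cap. Their constants grow with the range of strengths. Chen [5] gives pairwise sampling-error bounds for maximum likelihood in the correctly specified logistic model. These depend on the largest odds between players who meet. Our bounds do not depend on the range, and the example in Theorem 1(a) uses a range that grows as $\varepsilon\to0$.

(b) Existence and uniqueness of the logistic fixed point go back to Zermelo [15], and Hamilton, Kalenkova and Roughan [8] treat Elo under a wrong model with general fixed schedules. It is known that one-number models can fit transitive games badly [4, 13]. Our lower bounds for MAE and MSE concern games that such a model fits to within $\varepsilon$ in every entry.

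(c) The closest work we know is by Tang, Wang and Jin [14]. They split Elo's log loss into the loss of the best logistic fit and a regret term, and they bound the regret. Theorem 2(c) finds the worst-case excess in the other term. We know of no earlier range-free rate in $\varepsilon$.

(d) Several ingredients are borrowed. The constant-upset model appears for instance in [3], and mixing a game of skill with a coin toss in [7]. The quadratic Lyapunov function is from [1]. Sorting players by estimation error and summing likelihood equations over a top group is used in [9]. The entropy identity in section 4 reflects the maximum entropy property of the logistic model [10]. The total current in a unit electrical flow, used in section 5, is studied in [11], and a weighted version appears in [5].

## 3 The order of the error

In this section $C,C_1$ denote constants depending only on $\Upsilon$. We take $\varepsilon_0<1/2$ small enough that $\delta\le1$.

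### 3.1 Background: two elementary lemmas

**Lemma 4.** *Let $\mathbf Y$ be stationary for a Markov kernel $P$. If $\Phi\ge0$ and the drift $g=P\Phi-\Phi$ is bounded above, then $\mathbb E g(\mathbf Y)\ge0$.*

*Proof.* By Jensen's inequality, $P(\Phi\wedge M)\le(\Phi+g)\wedge M$. So $(\Phi+g)\wedge M-\Phi\wedge M$ has nonnegative stationary mean. This function is at most $g^+$ and tends to $g$ as $M\to\infty$. Apply the reverse Fatou lemma. □

**Lemma 5.** *Let $b_{ij}\in[0,1]$ for $1\le i<j\le m$, and let $J>0$. If $\sum_{i\le k<j}b_{ij}\le J$ for every $k$, then $\sum_{i<j}b_{ij}\le2m\sqrt J$.*

*Proof.* Summing over $k$ gives $\sum_{i<j}(j-i)b_{ij}\le mJ$. So pairs with $j-i>\sqrt J$ contribute at most $m\sqrt J$. There are at most $m\sqrt J$ other pairs. □

### 3.2 Proof of Theorem 1(a)

We first show that a floor under the underdog's chances forces many ratings to be close together, whatever the other features of the game.

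**Proposition 6.** *Assume (5), and suppose $p_{ij}\ge\varepsilon/2$ for all $i,j$. Let $\mathbf Y$ be either the fixed point, or $\mathbf Y^{(c)}$ with $\kappa<1$ and $0<c\le1$. Then*

$$q:=\mathbb E\langle1_{\{|Y_{ij}|<1\}}\rangle\ge a_1\delta,$$

*where $a_1>0$ depends only on $\Upsilon$.*

*Proof.* Put $\psi(u)=u\Upsilon(u)+c\Upsilon(u)^2$, with $c=0$ in the fixed-point case. We claim that for some $b>0$ depending only on $\Upsilon$, and all $u\ge0$,

$$\psi(u)\le C(1+u)\Upsilon(u),\qquad \psi(-u)\le C(1+u)\Upsilon(u)-bu\Upsilon(-u). \tag{7}$$

Only the second inequality with $c>0$ needs an argument. Take $b=(1-\kappa)/2$. Since $\Upsilon(-u)\le\Upsilon(0)+\kappa u$,

$$\psi(-u)+bu\Upsilon(-u)\le\Upsilon(-u)\big(\Upsilon(0)-bu\big).$$

The right side is nonpositive for $u\ge\Upsilon(0)/b$ and bounded on the remaining interval. This proves (7). By (5) and monotonicity, $(1+u)\Upsilon(u)$ is bounded on $[0,\infty)$, so $\psi$ is bounded above.

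Next,

$$\mathbb E\langle p_{ij}\psi(Y_{ij})\rangle\ge0.$$

For the fixed point this is (4) with $\mathbf z=\mathbf y$. For the chain, a win by $i$ over $j$ in state $\mathbf z$ changes $\sum_kz_k^2$ by $2c\psi(z_{ij})$. So Lemma 4 applies, and the diagonal terms are nonnegative. Combining the terms $(i,j)$ and $(j,i)$ and using (7) gives

$$\frac{b\varepsilon}2\,\mathbb E\big\langle|Y_{ij}|\,\Upsilon(-|Y_{ij}|)\big\rangle\le C\,\mathbb E\big\langle(1+|Y_{ij}|)\,\Upsilon(|Y_{ij}|)\big\rangle. \tag{8}$$

Let $m_k$ be the proportion of ratings in $[k,k+1)$. For each integer $\ell$, Cauchy–Schwarz gives

$$\sum_km_km_{k+\ell}\le\sum_km_k^2\le\langle1_{\{|Y_{ij}|<1\}}\rangle .$$

Hence the expected proportion of pairs with $\ell\le|Y_{ij}|<\ell+1$ is at most $4q$. By (5), the right side of (8) is therefore at most

$$4Cq\sum_{\ell\ge0}(\ell+2)\Upsilon(\ell)=C_1q.$$

Likewise, the expected proportion of pairs with $|Y_{ij}|<1/\delta$ is at most $8q/\delta$. So either $q\ge\delta/16$, or the left side of (8) is at least

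$$\frac{b\varepsilon}{4\delta}\,\Upsilon(-1/\delta)=\frac{b\delta}4 .$$

In the second case $q\ge b\delta/(4C_1)$. □

For the example, take $A\ge10/a_1$ and $R=A/\delta$. Put

$$W(u)=(1-2\varepsilon)W_0(u)+2\varepsilon W_0(u/M), \tag{9}$$

with $M$ so large that $W_0(-R/M)\ge1/4$. This $W$ satisfies (1). It is within $\varepsilon$ of $W_0$ because $W_0(u)$ and $W_0(u/M)$ lie on the same side of $1/2$.

For $n\ge R$, take strengths equally spaced at distance $R/n$. Then every $p_{ij}\ge\varepsilon/2$. The proportion of pairs with $|x_{ij}|<2$ is at most $4/R+1/n\le a_1\delta/2$. By Proposition 6, an expected proportion at least $a_1\delta/2$ of pairs have both $|Y_{ij}|<1$ and $|x_{ij}|\ge2$.

Each such pair has forecast error at least $W_0(2)-W_0(1)-\varepsilon$. Taking $\varepsilon_0\le(W_0(2)-W_0(1))/2$ finishes the proof. □

### 3.3 Proof of Theorem 1(b)

The difficulty is that the weights $\phi(y_{ij})$ in (2) may be huge. We split the league into divisions inside which the weights are controlled, cutting only where few rating points flow across.

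Let $\mu$ be the empirical distribution of the $y_i$. Let $U$ be the union of all open intervals $I$ with $\mu(I)>2\delta|I|$. Then $U$ contains every $y_i$. Any compact subset of $U$ is covered by finitely many such intervals with no point in more than two, so $U$ has length at most $1/\delta$. (This is the usual proof of the Hardy–Littlewood maximal inequality.) A *division* is the set of players whose ratings lie in one component of $U$.

Let $z$ be an endpoint of a component. Since $z\notin U$, both $\mu[z-u,z]$ and $\mu[z,z+u]$ are at most $2\delta u$. By (4) with $S=\{i:y_i>z\}$, the sums of $p_{ij}\Upsilon(y_{ij})$ and of $p_{ji}\Upsilon(y_{ji})$ across this cut are equal. Writing $\nu$ for the measure $-d\Upsilon$, we get

$$\sum_{y_j<z<y_i}|r_{ij}|\le2\sum_{y_j<z<y_i}\Upsilon(y_{ij})\le2n^2\int_0^\infty\mu[z-u,z]\,\mu[z,z+u]\,\nu(du)\le C_1\delta^2n^2. \tag{10}$$

The last step uses $\int_0^\infty u^2\nu(du)=2\int_0^\infty u\Upsilon(u)\,du<\infty$.

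*Pairs in different divisions.* Label the players in increasing order of rating. Set $b_{ij}=|p_{ij}-W_0(y_{ij})|$ for these pairs and $b_{ij}=0$ for the others. Since $\phi\ge\Upsilon(0)$, we have $b_{ij}\le|r_{ij}|/\Upsilon(0)$.

If $i\le k<j$ and $i,j$ are in different divisions, their ratings straddle an endpoint of the component containing $y_k$. So by (10), Lemma 5 applies with $J=2C_1\delta^2n^2/\Upsilon(0)$. The total error over these pairs is at most $C\delta n^2$.

*Pairs in one division $B$.* Put

$$D_{ij}=W_0(y_{ij})-W_0(x_{ij}), \tag{11}$$

and now order $B$ by increasing $y_i-x_i$. If $S$ is a final segment of $B$ in this order, then $D_{ij}\ge0$ for $i\in S$ and $j\in B\setminus S$. Summing over those pairs,

$$\Upsilon(0)\sum|D_{ij}|\le\sum\phi(y_{ij})D_{ij}=\sum\phi(y_{ij})\big(p_{ij}-W_0(x_{ij})\big)-\sum r_{ij}.$$

Inside $B$ we have $\phi(y_{ij})\le2\Upsilon(-1/\delta)$, so by (6) the first sum on the right is at most $2\delta^2n^2$. By (4), the term $-\sum r_{ij}$ equals $\sum_{i\in S,j\notin B}r_{ij}$, which is at most $2C_1\delta^2n^2$ by (10). Lemma 5 now gives

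$$\sum_{i,j\in B}|D_{ij}|\le C\delta n|B|.$$

Sum over divisions, and use $|W_0(y_{ij})-p_{ij}|\le|D_{ij}|+\varepsilon$ and $\varepsilon\le\delta/\Upsilon(0)$. This gives $\mathrm{MAE}(\mathbf y)\le C\delta$. □

## 4 The constants

Throughout this section $\Upsilon(u)=W_0(-u)$, so (2) becomes

$$\sum_jW_0(y_i-y_j)=\sum_jp_{ij}. \tag{12}$$

In particular the $y_i$ are ordered like the row sums of $p$, and hence like the strengths.

### 4.1 Proof of the upper bounds in Theorem 2

We test (4) against a vector with the sine-shaped profile of section 2.1.

**Lemma 7.** *Let $G\ge0$ on $[0,\infty)$, with $I=\int_0^\infty G\in(0,\infty)$. For each $n$ there are $z_1<\dots<z_n$ with*

$$n^{-2}\sum_{i\ne j}\big(\varepsilon|z_{ij}|+G(|z_{ij}|)\big)\le\tfrac\pi2\sqrt{\varepsilon I}.$$

*Proof.* Let $\Theta,\Theta'$ be independent, with density $\frac12\sin\theta$ on $[0,\pi]$ and distribution function $F$. Then

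$$\mathbb E|\Theta-\Theta'|=2\int F(1-F)=\pi/4.$$

The density of $\Theta-\Theta'$ is at most $\int_0^\pi\frac14\sin^2\theta\,d\theta=\pi/8$. So for $t=\sqrt{I/\varepsilon}$,

$$\mathbb E\big[\varepsilon t|\Theta-\Theta'|+G(t|\Theta-\Theta'|)\big]\le\frac{\pi\varepsilon t}4+\frac{\pi I}{4t}=\frac\pi2\sqrt{\varepsilon I}.$$

Divide the range of $t\Theta$ into $n$ consecutive intervals of equal probability. Sample the $z_i$ independently from the corresponding conditional laws. The quantity in the lemma then has mean at most the expectation above, so some realization works. □

Label all players in increasing order of $y_i-x_i$, and put $b_{ij}=|D_{ij}|$ with $D$ as in (11). For increasing $\mathbf z$, (4) gives

$$\langle b_{ij}|z_{ij}|\rangle=\langle D_{ij}z_{ij}\rangle=\big\langle(p_{ij}-W_0(x_{ij}))z_{ij}\big\rangle\le\varepsilon\langle|z_{ij}|\rangle .$$

Suppose that $h(0)=0$ and that $h(b_{ij})\le ub_{ij}+G(u)$ for all $u\ge0$ and all $i,j$. Taking $u=|z_{ij}|$, with $\mathbf z$ from Lemma 7, yields

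$$\langle h(b_{ij})\rangle\le\tfrac\pi2\sqrt{\varepsilon I}. \tag{13}$$

*Part (a).* Since $x_{ij}$ and $y_{ij}$ have the same sign, $b_{ij}\le1/2$. So we may take $h(b)=b$ and $G(u)=(1-u)^+/2$, with $I=1/4$. Then $\mathrm{MAE}(\mathbf y)\le\langle b_{ij}\rangle+\varepsilon\le\frac\pi4\sqrt\varepsilon+\varepsilon$.

For the chain, the drift of $\sum_k(z_k-y_k)^2$ in state $\mathbf z$ is at most

$$\frac{2c}{n(n-1)}\sum_{i\ne j}\Big[\big(p_{ij}-W_0(z_{ij})\big)(z_{ij}-y_{ij})+c\Big].$$

By (4) we may replace $p_{ij}$ here by $W_0(y_{ij})$. Each bracket is then at most $c-\kappa^{-1}(W_0(z_{ij})-W_0(y_{ij}))^2$. Lemma 4 gives

$$\mathbb E\big\langle(W_0(Y^{(c)}_{ij})-W_0(y_{ij}))^2\big\rangle\le c\kappa.$$

Cauchy–Schwarz and the triangle inequality finish (a).

*Part (c), upper bound.* Let $H(b)=-b\log b-(1-b)\log(1-b)$. The expected log loss for the pair $(i,j)$ is $\log(1+e^{y_{ij}})-p_{ij}y_{ij}$. By (4), its average is unchanged when $p_{ij}$ is replaced by $L(y_{ij})$. Hence

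$$\mathrm{KL}(\mathbf y)=\langle H(L(y_{ij}))-H(p_{ij})\rangle. \tag{14}$$

Concavity and symmetry of $H$ give $|H(s)-H(t)|\le H(|s-t|)$. So $\mathrm{KL}(\mathbf y)\le\langle H(b_{ij})\rangle+H(\varepsilon)$.

Since $\max_b(H(b)-ub)=\log(1+e^{-u})$, we may apply (13) with $h=H$ and $G(u)=\log(1+e^{-u})$, for which $I=\pi^2/12$. This gives

$$\mathrm{KL}^*(\varepsilon)\le\frac{\pi^2}{4\sqrt3}\sqrt\varepsilon+H(\varepsilon),$$

and $H(\varepsilon)=o(\sqrt\varepsilon)$. □

### 4.2 Proof of the lower bounds in Theorem 2

Consider the matrix

$$p_{ij}=1-\varepsilon,\quad p_{ji}=\varepsilon\qquad(i>j). \tag{15}$$

For fixed $n$ it is the limit, as $M\to\infty$, of the model (9) with strengths spaced $\sqrt M$ apart. By continuity of the fixed point, its errors are lower bounds for $\mathrm{MAE}^*(\varepsilon)$ and $\mathrm{KL}^*(\varepsilon)$.

**Proposition 8.** *Suppose $\sigma<\infty$. Let $\mathbf y$ be the fixed point for (15) with $n=\lceil1/\varepsilon\rceil$. Then for every $v>0$,*

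$$\varepsilon^{-1/2}\langle1_{\{|y_{ij}|<v\}}\rangle\to\frac{\pi v}{2\sigma}\quad\text{as }\varepsilon\to0 .$$

*Proof.* In (3) take $G(u)=\mathbb E(Z-u)^+$. It satisfies $G(-u)=G(u)+u$ and $\int_0^\infty G=\sigma^2/4$. For increasing $\mathbf z$,

$$2n^{-2}\Psi(\mathbf z)=\langle\varepsilon|z_{ij}|+G(|z_{ij}|)\rangle .$$

The minimizer $\mathbf y$ is increasing, by (12). Define

$$\gamma=\sqrt\varepsilon\,\langle|y_{ij}|\rangle,\qquad K(v)=\varepsilon^{-1/2}\langle(v-|y_{ij}|)^+\rangle .$$

Compare $\mathbf y$ with the vector in Lemma 7. The diagonal contributes $G(0)/n=O(\varepsilon)$, so

$$\gamma+\int_0^\infty K\,dW_0\le\frac{\pi\sigma}4+o(1). \tag{16}$$

For a bound in the other direction, let $f$ and $F$ be the density and distribution function of a uniformly chosen $y_i$ plus an independent Uniform$[0,v]$ variable. Then

$$\int f^2=\frac{\langle(v-|y_{ij}|)^+\rangle}{v^2},\qquad2\int F(1-F)\le\langle|y_{ij}|\rangle+v,\qquad\int f\sqrt{F(1-F)}=\frac\pi8 .$$

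By Cauchy–Schwarz,

$$K(v)\ge K_-(v):=\frac{\pi^2v^2}{32(\gamma+v\sqrt\varepsilon)}. \tag{17}$$

Given any sequence $\varepsilon\to0$, use (16) to pass to a subsequence along which $\gamma\to\gamma_0<\infty$. By (16), (17) and Fatou's lemma, $\gamma_0>0$ and

$$\gamma_0+\frac{\pi^2\sigma^2}{64\gamma_0}\le\frac{\pi\sigma}4 .$$

The arithmetic–geometric mean inequality forces $\gamma_0=\pi\sigma/8$. Consequently $K_-(v)\to\pi v^2/(4\sigma)$ and $\int_0^\infty(K-K_-)\,dW_0\to0$.

Along a further subsequence, then, $K(v)\to\pi v^2/(4\sigma)$ for $dW_0$-almost every $v>0$. Such $v$ are dense because $W_0$ is strictly increasing. The functions $K$ are convex, so they converge everywhere on $(0,\infty)$, and their left derivatives converge to $\pi v/(2\sigma)$. The left derivative of $K$ is the quantity in the statement. □

Let $h$ be continuous and decreasing to zero on $[0,\infty)$. Integrating Proposition 8 against $-dh$ and using Fatou's lemma gives

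$$\liminf_{\varepsilon\to0}\varepsilon^{-1/2}\langle h(|y_{ij}|)\rangle\ge\frac\pi{2\sigma}\int_0^\infty h .$$

For (b), take $h(u)=W_0(-u)$, whose integral is $\mathbb E|Z|/2$. In the model (15) we have $\mathrm{MAE}(\mathbf y)\ge\langle h(|y_{ij}|)\rangle-\varepsilon-1/n$, and (b) follows.

For (c), take $h(u)=H(L(u))=\log(1+e^{-u})+uL(-u)$, whose integral is $\pi^2/6$. By (14), $\mathrm{KL}(\mathbf y)\ge\langle h(|y_{ij}|)\rangle-H(\varepsilon)-1/n$. The logistic law has $\sigma=\pi/\sqrt3$, so the resulting constant is $\pi^2/(4\sqrt3)$. □

## 5 A linear bound for logistic Elo

### 5.1 An electrical network on the ratings

Fix any vector $\mathbf y$, labelled so that $y_1\le\dots\le y_n$. Give the edge $\{k,l\}$ conductance $\lambda_{kl}=L'(y_{kl})$. With $\omega_{kl}=e^{-|y_{kl}|}$ we have $\omega_{kl}/4\le\lambda_{kl}\le\omega_{kl}$. Define

$$(\Delta f)_k=\sum_l\lambda_{kl}f_{kl},\qquad\|f\|_{\mathbf y}=\sum_{k<l}\omega_{kl}|f_{kl}|,$$

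and, for $i<j$,

$$\rho_{ij}=\rho_{ji}=1+\sum_{i<k<j}\frac1{N_k},\qquad\text{where }N_k=\sum_{l=1}^n\omega_{kl}.$$

**Lemma 9.** *(i) If $i<j$ and $\Delta f=1_{\{i\}}-1_{\{j\}}$, then $\|f\|_{\mathbf y}\le2112\,\rho_{ij}$.*

*(ii) $\rho_{ij}\le4(1+|y_{ij}|)$.*

*(iii) For every vector $g$, $\sum_{i<j}\omega_{ij}\rho_{ij}|g_{ij}|\le3\|g\|_{\mathbf y}$.*

*Proof.* For (i), write $w_k=e^{y_k}$. Summing $\Delta f$ over a level set shows that, for every $t$,

$$\sum_{f_k\ge t>f_l}\omega_{kl}|f_{kl}|\le4. \tag{18}$$

By the maximum principle, $f$ is largest at $i$ and smallest at $j$. So the edges meeting $i$ or $j$ contribute at most $8$ to $\|f\|_{\mathbf y}$.

*Step 1: edges with an end outside $[i,j]$.* Put $t=f_n$ and fix $k>j$. Let $E_k$ denote averaging over $l<k$ with weights proportional to $w_l$, or equivalently to $\omega_{kl}$.

Run the network's random walk from any $m\ge k$ until it enters $\{1,\dots,k-1\}$. Given the vertex from which it enters, the entry law has a density with respect to $E_k$ whose maximum is at most $4$ times its minimum. The same is then true without conditioning. Since $f$ is harmonic on $\{k,\dots,n\}$, its mean under the entry law is $f_m$.

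Let $\alpha=E_k(f-t)^+$ and $\beta=E_k(t-f)^+$. Taking $m=n$ gives $\alpha\le4\beta$ and $\beta\le4\alpha$. Taking $m=k$ gives $-4\beta\le f_k-t\le4\alpha$. So if $f_k\ge t$,

$$E_k|f_k-f|\le5\alpha+\beta\le21\beta\le21\,E_k\big[|f_k-f|\,1_{\{f<t\}}\big].$$

If $f_k<t$, the symmetric argument gives the same bound with $1_{\{f\ge t\}}$.

Multiply by $\sum_{l<k}\omega_{kl}$, sum over $k>j$, and use (18). The edges with an end above $j$ contribute at most $84$. By reflection, so do those with an end below $i$. Thus all edges except those with both ends strictly between $i$ and $j$ contribute at most $176$ in total.

*Step 2: a light interior.* Put $P=\sum_{m\le i}w_m$ and $Q=\sum_{m\ge j}1/w_m$. Suppose $\sum_{i<k<j}w_k\le P$. For interior $k,l$ use

$$|f_{kl}|\le\sum_{m\le i}\frac{w_m}P\big(|f_{km}|+|f_{lm}|\big).$$

Since $\omega_{kl}\le w_l/w_k$, we have $\sum_{i<l<j}\omega_{kl}\le P/w_k$. The interior edges therefore contribute at most

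$$\sum_{i<k<j}\sum_{m\le i}\omega_{km}|f_{km}|\le176.$$

Hence $\|f\|_{\mathbf y}\le352$. By reflection, the same holds if $\sum_{i<k<j}1/w_k\le Q$.

*Step 3: the case $\sum_{i<k<j}1/N_k\le1/3$.* The triangle inequality gives $\omega_{kl}\le N_k/N_l$. So for interior $k$, the interior vertices supply at most a third of $N_k$, and

$$\tfrac23N_k\le P/w_k+Qw_k .$$

Let $k^*$ be the last interior $k$ with $P/w_k\ge Qw_k$, or $k^*=i$ if there is none. Then $w_k/P\le3/N_k$ for $i<k\le k^*$, and $1/(Qw_k)\le3/N_k$ for $k^*<k<j$.

So Step 2 applies to the pair $(k^*,j)$, and to $(i,k^*)$ if $k^*>i$. Up to a constant, $f$ is the sum of the potentials for these pairs. Hence $\|f\|_{\mathbf y}\le704$.

*Step 4: the general case.* Starting from $i$, place a break at the first subsequent vertex where the accumulated sum of $1/N_k$ exceeds $1/3$, and repeat until reaching $j$. This makes at most $3\rho_{ij}$ pieces, each covered by Step 3. Adding their potentials proves (i).

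For (ii), if a unit interval contains $m$ ratings, each has $N_k\ge m/e$. So each unit interval contributes at most $e$ to $\sum1/N_k$. At most $1+|y_{ij}|$ unit intervals are needed to cover $[y_i,y_j]$.

For (iii), note that $\omega_{ij}=\omega_{ik}\omega_{kj}$ when $i<k<j$. So the left side is at most

$$\|g\|_{\mathbf y}+\sum_k\frac1{N_k}\sum_{i<k<j}\omega_{ik}\omega_{kj}\big(|g_{ik}|+|g_{kj}|\big)\le\|g\|_{\mathbf y}+\sum_k\sum_l\omega_{kl}|g_{kl}|=3\|g\|_{\mathbf y}.\qquad\square$$

### 5.2 Proof of Theorem 3

For $0\le s\le1$, let $\mathbf y(s)$ be the fixed point for the matrix $(1-s)L(x_{kl})+sp_{kl}$. Then $\mathbf y(0)=\mathbf x$ and $\mathbf y(1)=\mathbf y$. By the implicit function theorem the path is smooth, and

$$\Delta\dot{\mathbf y}=\mathbf v,\qquad v_k=\sum_l\big(p_{kl}-L(x_{kl})\big).$$

Here and below, $\Delta$ and $\rho$ are computed at $\mathbf y(s)$. For $\eta\le1/2$ the hypothesis gives $|p_{kl}-L(x_{kl})|\le2\eta e^{-|x_{kl}|}$. Therefore $|\mathbf v\cdot g|\le2\eta\|g\|_{\mathbf x}$ for every $g$.

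Individual conductances can change by huge factors along the path, but we show that the seminorm cannot fall by more than half. Let $[0,T]$ be the largest initial subinterval of $[0,1]$ on which $\|g\|_{\mathbf x}\le2\|g\|_{\mathbf y(s)}$ for all $g$. For $s\le T$, take $f$ as in Lemma 9(i). Symmetry of $\Delta$ gives

$$|\dot y_{ij}|=|\mathbf v\cdot f|\le4\eta\|f\|_{\mathbf y(s)}\le C_2\eta\rho_{ij},\qquad C_2=8448. \tag{19}$$

The function $s\mapsto\|g\|_{\mathbf y(s)}$ is Lipschitz. By (19) and Lemma 9(iii), for almost every $s\le T$,

$$\Big|\frac d{ds}\|g\|_{\mathbf y(s)}\Big|\le\sum_{k<l}\omega_{kl}|\dot y_{kl}||g_{kl}|\le3C_2\eta\|g\|_{\mathbf y(s)} .$$

Hence $\|g\|_{\mathbf x}\le e^{3C_2\eta}\|g\|_{\mathbf y(T)}$. For $\eta\le10^{-5}$ this factor is less than $2$, so continuity of the finitely many weights forces $T=1$.

Now (19), Lemma 9(ii) and Gronwall's inequality give

$$|y_{ij}-x_{ij}|\le(e^{4C_2\eta}-1)(1+|x_{ij}|),$$

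which is the first assertion. The coefficient is below $1/2$, so $L'\le e^{-(|x_{ij}|-1)/2}$ between $x_{ij}$ and $y_{ij}$. Thus $|L(y_{ij})-L(x_{ij})|=O(\eta)$ uniformly. Since $|L(x_{ij})-p_{ij}|\le\eta/4$, the second assertion follows.

For the converse, take $W(u)=L(u-\eta\chi(u))$, where $\chi(u)=\max(-1,\min(u,1))$. Space the strengths $m\ge2$ apart, and put $d_k=m-(y_{k+1}-y_k)$. By the first assertion, $|d_k|\le C(1+m)\eta$, which is at most $1$ for small $\eta$.

Apply (4) with $S=\{k+1,\dots,n\}$. By the mean value theorem,

$$\sum_{j\le k<i}L'(u_{ij})\,(\eta-d_j-\dots-d_{i-1})=0,$$

where $(m-1)(i-j)\le u_{ij}\le(m+1)(i-j)$. At most $\ell$ terms have $i-j=\ell$. Isolating the term with $\ell=1$ gives

$$|\eta-d_k|\le4e^{m+1}\big(1+C(1+m)\big)\,\eta\sum_{\ell\ge2}\ell^2e^{-(m-1)\ell}.$$

Fix an absolute constant $m$ large enough that the right side is at most $\eta/2$. Then every $d_k\ge\eta/2$, so $x_{ij}-y_{ij}\ge\eta x_{ij}/(2m)$ for $i>j$. Decreasing $\eta_0$ and increasing $C$ completes the proof. □

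**Discussion.** The upper bounds in Theorems 1(b), 2(c) and 3 use only the entrywise closeness of $p_{ij}$ to $W_0(x_{ij})$, in probability or in log-odds as appropriate. They therefore also cover perturbations that are not functions of the strength difference, including intransitive ones.

## 6 Future work

Theorem 1 says nothing when (5) fails. For a heavy-tailed $W_0$, distant pairs can absorb the extra upsets, and the calculation in section 2.1 changes.

**Problem.** Find the order of $\mathrm{MAE}^*(\varepsilon)$ for the Cauchy distribution function. Is there any $W_0$ for which it is $O(\varepsilon)$?

For logistic Elo, Theorem 2 places all limit points of $\mathrm{MAE}^*(\varepsilon)/\sqrt\varepsilon$ between $\frac{\sqrt3}2\log2\approx0.600$ and $\pi/4\approx0.785$.

**Problem.** Is the lower value the limit?

## References

[1] David Aldous. Mathematical probability foundations of dynamic sports ratings. Unpublished notes.

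[2] David Aldous. Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.*, 32:616–629, 2017.

[3] E. Ben-Naim, N. W. Hengartner, S. Redner, and F. Vazquez. Randomness in competitions. arXiv:1209.4724, 2012.

[4] Quentin Bertrand, Wojciech Marian Czarnecki, and Gauthier Gidel. On the limitations of Elo: real-world games are transitive, not additive. arXiv:2206.12301, 2022.

[5] Yanxi Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

[6] Roberto Cortez and Hagop Tossounian. Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180, 2024.

[7] Alex Cowan. Paired comparisons for games of chance. arXiv:2303.14857, 2023.

[8] Adam H. Hamilton, Anna Kalenkova, and Matthew Roughan. Elo ratings in the presence of intransitivity. arXiv:2412.14427, 2024.

[9] Ruijian Han, Yiming Xu, and Kani Chen. A general pairwise comparison model for extremely sparse networks. *J. Amer. Statist. Assoc.*, 118, 2023.

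[10] Harry Joe. Majorization, entropy and paired comparisons. *Ann. Statist.*, 16:915–925, 1988.

[11] Jonathan Kelner and Petar Maymounkov. Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.*, 412, 2011.

[12] Sam Olesker-Taylor and Luca Zanetti. An analysis of Elo rating systems via Markov chains. arXiv:2406.05869, 2024.

[13] Nihar B. Shah, Sivaraman Balakrishnan, Adityanand Guntuboyina, and Martin J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inform. Theory*, 63, 2017.

[14] Shange Tang, Yuanhao Wang, and Chi Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.

[15] Ernst Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.*, 29:436–460, 1929.
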